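# Computing Shortest Paths with Slightly More Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a DAG has a length known only to lie in an interval, and the exact length can be bought at a cost. Feder, Motwani, O'Callaghan, Olston and Panigrahy asked for the cheapest set of queries, fixed in advance, that determines the shortest $s$-$t$ distance within an additive $\kappa$. They showed that this problem is hard to approximate within $n^{1-\delta}$, even for $\kappa=0$. We ask whether the hardness survives when the algorithm is compared with the optimum for slightly wider intervals, and we show that it does not. Let $\mathrm{OPT}_{1+\epsilon}$ be the optimal cost after the lower end of each interval is moved down by $\epsilon$ times its width. For all fixed $0<\epsilon,\delta\le1$, a deterministic polynomial-time algorithm finds, in any DAG, a query set that guarantees error $\kappa$ for the original intervals and costs at most $(1+\delta)(1+1/\epsilon)\mathrm{OPT}_{1+\epsilon}$. For $\kappa=0$ the cost is at most $\mathrm{OPT}_{1+\epsilon}$. For general $\kappa$ the order $1/\epsilon$ of the cost factor is optimal unless P = NP. Under the Exponential Time Hypothesis, the exponent of the running time is optimal in $\epsilon$ up to logarithmic factors.

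*Key words:* Shortest path, interval uncertainty, resource augmentation.

## 1 Introduction

Let $G$ be a DAG with a source $s$ and a sink $t$. The length of each edge $e$ lies in a known interval $[l_e,h_e]$ and is revealed by a query of cost $w_e$. A set $Q$ of edges *guarantees error $\kappa$* if any two assignments of lengths from the intervals that agree on $Q$ give $s$-$t$ distances differing by at most $\kappa$. Feder et al. [6] introduced the offline problem of finding the cheapest such set. They gave algorithms for several restricted families of graphs, paths and intervals. For arbitrary DAGs, with all $s$-$t$ paths allowed, they showed that no useful approximation is possible unless P = NP, even when $\kappa=0$ and all costs are one.

Their reduction depends on the exact positions of the ends of the intervals. These ends are usually conservative estimates, so a query set is hardly wasteful if a slightly more cautious user would have had to pay as much. For $\lambda\ge1$, let $I_\lambda$ be the instance with the same graph, costs and $\kappa$, and with intervals
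$$[\,h_e-\lambda(h_e-l_e),\ h_e\,].$$
Let $\mathrm{OPT}_\lambda$ be its optimal cost. Thus $I_1$ is the given instance, and $\mathrm{OPT}_\lambda$ is nondecreasing in $\lambda$. We study the following question: *For which $\lambda>1$ can one find, in polynomial time, a set that guarantees error $\kappa$ for $I_1$ and whose cost is comparable to $\mathrm{OPT}_\lambda$?* The answer is that every fixed $\lambda>1$ suffices, with no restriction on the DAG, the intervals, or $\kappa$.

Enlarging an interval never lowers the optimum, so our upper bounds also hold if the intervals are widened about their midpoints by the factor $2\lambda-1$. Raising only the upper ends would not help. The hard instances of [6] have intervals $[0,0]$ and $[0,1]$, and this operation merely rescales them. Lowered ends may be negative, which is harmless in a DAG.

### 1.1 Motivation and Related Work

The query problem comes from the caching framework of Olston and Widom [16], in which the interval stored for a value widens as time passes after a refresh. There, a wider instance is one that the cache will soon face anyway. Comparing an algorithm with a slightly handicapped optimum is known as resource augmentation [10].

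The closest earlier result is Theorem 6 of [6]. If all $s$-$t$ paths have the same upper length, one can achieve error $2\kappa$ at twice the optimal cost for error $\kappa$. Skutella [18] gave such bicriteria bounds for the related time-cost tradeoff problem. When all upper lengths are equal, doubling the widths is the same as halving $\kappa$. Our Theorem 4 with $\epsilon=1$ therefore extends this result of [6] to all instances, up to a factor $1+\delta$. Relaxing $\kappa$ alone cannot do so, by Theorem 3 of [6].

The main obstacle in general is to recognize the edges that can lie on a shortest path. Karaşan et al. [11] call such edges and paths *weak*. Chanas and Zieliński [3], in the language of project networks, and Lai and Orlin [13] showed that recognizing weak edges is NP-complete in DAGs. Merino and Soto [15] solve an offline query problem for matroids in polynomial time. Bennouna et al. [1] characterize the offline queries that determine an optimal solution of a linear program and compute them by integer programming. Ye et al. [19] prove hardness results in that setting. We know of no earlier polynomial-time algorithm with a guarantee of our kind for general DAGs.

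Our proofs borrow several ideas. Dynamic programming over nested subpaths is used for paths avoiding forbidden pairs in [12]. Telescoping sums of logarithms of volumes come from region growing and metric embeddings [17,5]. Our derandomization follows the hitting sets of Linial et al. [14], and we combine rounding with separation as Carr et al. [2] do. The lower bounds adapt the shortcut edges of [6].

### 1.2 Summary of Main Results

Let $n=|V|+|E|$. Parallel edges are allowed, all data are rational, $h_e\ge0$, $\kappa\ge 0$, and costs are nonnegative integers. Logarithms are to base 2. We write $\mathcal T(\epsilon)$ for
$$(n/\epsilon)^{O(\epsilon^{-1}\log^2(2/\epsilon))}$$
times a polynomial in the input length. All our algorithms are deterministic.

Section 2 contains the main tool. Given arbitrary edge profits, we find in time $\mathcal T(\epsilon)$ a path that can be shortest in $I_{1+\epsilon}$ and is at least as profitable as every path that can be shortest in $I_1$. The difficulty is that two subpaths, each of which can be shortest, may be incompatible because of a shortcut from one to the other. Compatibility can be certified by $O(\epsilon^{-1}\log n)$ landmark vertices, and guessing them would take quasi-polynomial time. We show that if the path is cut at a suitable edge, then for fixed $\epsilon$ all the landmarks together can be described with $O(\log n)$ bits.

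Section 3 treats $\kappa=0$. We achieve cost at most $\mathrm{OPT}_{1+\epsilon}$ in time $\mathcal T(\epsilon)$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(1/\epsilon)$.

Section 4 treats arbitrary $\kappa$. We achieve cost at most $(1+\delta)(1+1/\epsilon)\mathrm{OPT}_{1+\epsilon}$ in time $\mathcal T(\delta\epsilon)$. For $\epsilon\le1/25$, the factor $1/(10\epsilon)-2$ is NP-hard to achieve. Of course $\mathrm{OPT}_{1+\epsilon}$ can be far larger than $\mathrm{OPT}_1$, but this happens at few scales. With unit costs, we obtain an ordinary $O(n^\delta)$-approximation for $I_\lambda$ at all but a $\delta$ fraction of the scales $\lambda\in[1,2]$. We leave open whether these results extend to graphs with cycles.

We now fix notation. The *width* of $e$ is $d_e=h_e-l_e$, and $e$ is *trivial* if $d_e=0$. Put $l^\lambda_e=h_e-\lambda d_e$. For a vector $x$ indexed by edges, $x(p)$ is its sum over the path $p$, and $f(x)$ is the $s$-$t$ distance under lengths $x$. Paths may have any endpoints, and $p[y,z]$ is the part of $p$ from $y$ to $z$.

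Let $D(y,z)$ be the distance from $y$ to $z$ under the lengths $h$, or $\sum_e h_e$ if there is no such path. Then $D$ satisfies the triangle inequality, and $D(y,z)\le h(p[y,z])$ along every path $p$.

**Definition 1** *A path $p$ is $\lambda$-weak if $l^\lambda(p[y,z])\le D(y,z)$ whenever $y$ precedes $z$ on $p$. It is* weak *if it is 1-weak.*

**Definition 2** *A* potential *is a function $\phi:V\to\mathbb R$ with $\phi(z)-\phi(y)\le D(y,z)$ for all $y,z\in V$.*

Subpaths of $\lambda$-weak paths are $\lambda$-weak. The functions $D(g,\cdot)$ and $-D(\cdot,g)$ are potentials. Potentials are closed under minima, maxima, and adding constants.

## 2 The Weak-Path Problem

We begin with a standard observation (compare [6,11]).

**Proposition 1** *Let $p$ be an $s$-$t$ path, and let $x\le h$ be lengths that equal $h$ off $p$. Then $p$ is shortest under $x$ if and only if $x(p[y,z])\le D(y,z)$ whenever $y$ precedes $z$ on $p$. Moreover, $p$ is $\lambda$-weak if and only if it is shortest under some assignment of $I_\lambda$.*

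**Proof:** If $p$ is shortest under any $x\le h$, then so are its subpaths, and the inequalities follow. Conversely, suppose they hold. Since $G$ is acyclic, another $s$-$t$ path meets the vertices of $p$ in the same order as $p$ does. Between consecutive common vertices $y$ and $z$, it either follows an edge of $p$ or uses only edges off $p$. In the second case it has length at least $D(y,z)\ge x(p[y,z])$ there.

For the last statement, if $p$ is shortest under some $x$ with $l^\lambda\le x\le h$, then $l^\lambda(p[y,z])\le x(p[y,z])\le D(y,z)$. If $p$ is $\lambda$-weak, take $x=l^\lambda$ on $p$ and $x=h$ elsewhere. □

The next proposition lets us name an element of an unknown set $L$ with about $\log(|B|/|L|)$ bits, given a superset $B$.

**Proposition 2** *For every $N$ one can list, in time $n^{O(1)}2^{O(N)}$, a family of $N$-tuples of linear orders of $V$ with the following property. For all sets $\emptyset\ne L_i\subseteq B_i\subseteq V$ ($1\le i\le N$), there is a tuple such that, for every $i$, the first $20|B_i|/|L_i|$ elements of $B_i$ in the $i$th order include an element of $L_i$.*

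**Proof:** Take a prime $\nu\in[n,2n]$ and regard $V$ as a subset of $\mathbb Z_\nu$. A seed $(\alpha_1,\alpha_2)\in\mathbb Z_\nu^2$ orders $V$ by the value $\alpha_1v+\alpha_2\bmod\nu$, with ties broken by $v$.

We claim that for each pair $L\subseteq B$ at least half of the seeds are good. This is clear if $|L|\le20$. Otherwise, call $v$ *low* if its value is below $\lceil4\nu/|L|\rceil$. For a random seed these events are pairwise independent, with probability between $4/|L|$ and $5/|L|$. By Chebyshev's inequality, $L$ has no low element with probability at most $1/4$. By Markov's inequality, $B$ has more than $20|B|/|L|$ low elements with probability at most $1/4$. The claim follows.

The Margulis–Gabber–Galil graph on $\mathbb Z_\nu^2$ is 8-regular, with nontrivial eigenvalues at most $5\sqrt2$ in absolute value [9, Section 8]. By the expander mixing lemma, a fixed power of it has an edge between any two sets that each contain at least a quarter of the seeds. List all walks with $N$ vertices in this power. Suppose at least a quarter of the seeds are ends of walks whose $i$ vertices are good for the first $i$ pairs, respectively. Fewer than a quarter of the seeds have no neighbor among these ends, and half are good for the next pair. So the same holds for $i+1$, and by induction for $N$. □

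For the rest of this section fix $0<\epsilon\le1$, and put
$$a=l^{1+\epsilon},\qquad b=l^{1+\epsilon/2}.$$
Let $k$ be the power of two with $16/\epsilon\le k<32/\epsilon$.

**Proposition 3** *One can construct a set $\Phi$ of $n^{O(k\log k)}$ potentials, in time polynomial in this bound and the input length, with the following property. Every weak path $p$ with $d(p)>0$ can be written as $p'\,e\,p''$, where $e=(m,o)$ is an edge and $d(p'),d(p'')\le\frac78d(p)$, so that some $\phi\in\Phi$ satisfies*
$$\phi(y)\le-b(p[y,o])\ \text{ for } y \text{ on } p',\qquad \phi(z)\ge b(p[o,z])\ \text{ for } z \text{ on } p''. \tag{1}$$

**Proof:** Fix $p$ and let $W=d(p)$. For $y$ on $p$, let $\omega(y)$ be the width of the part of $p$ before $y$. For real $\theta\le W$, let $u(\theta)$ be the first vertex of $p$ with $\omega\ge\theta$. For $\rho>0$ define the *lens*
$$L(\theta,\rho)=\{g\in V:\ D(u(\theta-\rho),g)+D(g,u(\theta))\le h(p[u(\theta-\rho),u(\theta)])+\rho\}.$$
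It contains $u(\theta)$. By the triangle inequality, $L(\theta,\rho)\subseteq L(\theta',\rho')$ whenever $[\theta-\rho,\theta]\subseteq[\theta'-\rho',\theta']$.

*Choosing the edge.* Let $R$ be the power of two (with integer exponent) such that $W\le R<2W$. The *scales* are the powers of two $r$ with $R/(16n)\le r\le R$. There are $O(\log n)$ of them, and their sum is at most $4W$. Define
$$Z(\theta)=\sum_r\sum_{j=1}^k\log\frac{|L(\theta,16r)|}{|L(\theta-jr/k,\ r/k)|},$$
where $r$ runs over the scales. All terms are nonnegative.

Let $\theta$ be uniform in $(0,W)$, and put $F(\rho)=\mathbf E\log|L(\theta,\rho)|$, so that $0\le F\le\log n$. Shifting $\theta$ down by at most $r$ lowers this expectation by at most $(r/W)\log n$. Hence
$$\mathbf E Z\le k\sum_r\big(F(16r)-F(r/k)\big)+4k\log n\le k(\log k+8)\log n,$$
because all but at most $\log(16k)$ of the terms $F(16r)$ cancel.

Let $e=(m,o)$ be the edge of $p$ with $\omega(m)<\theta\le\omega(o)$, so that $o=u(\theta)$. Put $\Delta=\theta-\omega(m)$. The four conditions
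$$\frac W8\le\theta\le\frac{7W}8,\qquad\Delta\ge\frac{d_e}4,\qquad\Delta\ge\frac W{8n},\qquad Z(\theta)\le8k(\log k+8)\log n$$
fail with probabilities at most $\frac14,\frac14,\frac18,\frac18$, respectively. Fix a $\theta$ satisfying all four. The first gives the bounds on $d(p')$ and $d(p'')$.

Call a scale $r$ *active* if $r\ge\Delta$. For an active $r$, write $\rho=r/k$ and $u_j=u(\theta-j\rho)$, and let $L_{r,j}=L(\theta-j\rho,\rho)$ for $1\le j\le k$. Since $\omega(o)-\theta\le3\Delta\le3r$, we have
$$d(p[u_{j+1},o])\le4r+\rho. \tag{2}$$

*The potential.* Choose any *landmarks* $g_{r,j}\in L_{r,j}$, for all active $r$ and all $j$. For $g=g_{r,j}$, consider the number
$$D(u_{j+1},g)+D(g,o)-l(p[u_{j+1},o]).$$
It is nonnegative because $p$ is weak. It is at most $d(p[u_{j+1},o])+\rho\le4r+2\rho$ because $g\in L_{r,j}$. Round it up to a multiple $\beta_{r,j}$ of $\rho$. There are at most $5k$ possible results. Define
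$$\phi(z)=\min_{r,j}\big(\beta_{r,j}-D(g_{r,j},o)+D(g_{r,j},z)\big).$$
This is a potential. Its $(r,j)$ term exceeds
$$D(u_{j+1},g_{r,j})+D(g_{r,j},z)-l(p[u_{j+1},o]) \tag{3}$$
by an amount between $0$ and $\rho$.

If $z$ is on $p''$, then (3) is at least $D(u_{j+1},z)-l(p[u_{j+1},o])$. This is at least $l(p[o,z])\ge b(p[o,z])$, since $p$ is weak.

If $y$ is on $p'$, then $\Delta\le\theta-\omega(y)\le W$. So some active $r$ satisfies $r/2<\theta-\omega(y)\le r$. Let $j=\lceil(\theta-\omega(y))/\rho\rceil$. Then $u_j$ precedes or equals $y$, and $d(p[u_{j+1},y])<2\rho$. Using $g_{r,j}\in L_{r,j}$ in (3), we get
$$\phi(y)\le h(p[u_{j+1},y])+2\rho-l(p[u_{j+1},o])\le4\rho-l(p[y,o]).$$
Finally $4\rho\le\epsilon r/4\le(\epsilon/2)\,d(p[y,o])$. This proves (1).

*Locating the landmarks.* Put $C_R=V$. When $r$ and $r/2$ are both active, put
$$C_{r/2}=\{g\in V:\ D(g_{r,k},g)+D(g,o)\le D(g_{r,k},o)+6r\}.$$
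This set can be computed from $g_{r,k}$, $o$ and $r$, without knowing $p$. We claim that
$$L_{r/2,j}\subseteq C_{r/2}\subseteq L(\theta,8r)\qquad(1\le j\le k). \tag{4}$$
Write $g^*=g_{r,k}$ and $y=u_{k+1}$, where $u_k,u_{k+1}$ and $\rho$ refer to scale $r$. Then
$$D(y,g^*)+D(g^*,u_k)\le h(p[y,u_k])+\rho. \tag{5}$$
If $g\in L_{r/2,j}$, then $g\in L(\theta,r)$, that is, $D(u_k,g)+D(g,o)\le h(p[u_k,o])+r$. Adding (5) gives
$$D(y,g^*)+D(g^*,g)+D(g,o)\le h(p[y,o])+r+\rho.$$
By weakness and (2), $h(p[y,o])\le D(y,g^*)+D(g^*,o)+4r+\rho$. Since $2\rho\le r$, it follows that $g\in C_{r/2}$.

If instead $g\in C_{r/2}$, then by (5)
$$D(y,g)+D(g,o)\le D(y,g^*)+D(g^*,o)+6r\le h(p[y,o])+7r.$$
Since $y$ comes no earlier than $u(\theta-8r)$, we have $g\in L(\theta,8r)$. This proves (4).

*The enumeration.* Let $B_R=V$, and let $B_r=L(\theta,16r)$ for active $r<R$. Apply Proposition 2 to the $N=O(k\log n)$ pairs $L_{r,j}\subseteq B_r$. These sets do not depend on the landmarks. Take $g_{r,j}$ to be the first element of $L_{r,j}$ in the corresponding order.

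By (4), $g_{r,j}\in C_r\subseteq B_r$. So the rank of $g_{r,j}$ within $C_r$ is at most $20|B_r|/|L_{r,j}|$. The logarithms of these ranks sum to at most
$$N\log20+k\log n+Z(\theta)\le\Lambda,$$
for an explicit bound $\Lambda=O(k\log k\log n)$. The number of sequences of $N$ positive integers with product at most $2^\Lambda$ is at most $2^{2\Lambda}(\sum_i i^{-2})^N\le2^{2\Lambda+N}$.

To construct $\Phi$, enumerate the vertex $o$, the number $R$, the number of active scales, the tuple of orders, the sequence of ranks, and the numbers $\beta_{r,j}$. There are $O(n\log n)$ candidates for $R$, since $W$ lies between the width of the widest edge of $p$ and $n$ times that width. For each choice, recover the landmarks from the largest scale downward, discarding the choice if a rank is out of range, and form $\phi$. There are $n^{O(k\log k)}$ choices in all. □

**Theorem 1** *Given rational edge profits and $0<\epsilon\le1$, one can find in time $\mathcal T(\epsilon)$ a $(1+\epsilon)$-weak $s$-$t$ path whose profit is at least that of every weak $s$-$t$ path.*

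**Proof:** We use a dynamic program whose states are built from three finite sets.

Let $\mathcal N$ consist of the numbers $D(u,v)+i\epsilon d_e/(4n)$, for $u,v\in V$, $e\in E$, and integers $|i|\le8n^2/\epsilon+1$. If $q$ is a weak path from $u$ to $v$, then $D(u,v)$ lies in $[a(q),h(q)]$, an interval of length at most $2d(q)$. Taking $e$ to be the widest edge of $q$, we see that every number in this interval can be rounded up to $\mathcal N$ with an increase of at most $\epsilon d(q)/(4n)$.

Let $K=\lceil\log_{8/7}(96/\epsilon)\rceil$. Let $\mathcal A$ consist of the constant function $+\infty$ and all minima of at most $K$ functions of the form
$$\min\big(\phi,\ H-D(\cdot,v)\big)-S.$$
Here $\phi\in\Phi$, $H\in\mathcal N$, $v\in V$, and $S$ is a sum of at most $K$ numbers $T+a_e$ with $T\in\mathcal N$ and $e\in E$. Define $\mathcal B$ in the same way from the functions
$$\min\big(-\phi-a_e,\ H-D(u,\cdot)\big)-S,\qquad e\in E,\ u\in V.$$
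Both families have size $(n/\epsilon)^{O(k\log^2k)}$.

*The algorithm.* A *state* is a tuple $(u,v,T,A,B)\in V^2\times\mathcal N\times\mathcal A\times\mathcal B$. A path $q$ from $u$ to $v$ *fits* this state if it is $(1+\epsilon)$-weak, $a(q)\le T$, and
$$a(q[u,z])\le A(z),\qquad a(q[z,v])\le B(z)\qquad\text{for all } z \text{ on } q.$$
A *split* of the state consists of an edge $e=(m,o)$ and two states $(u,m,T',A,B')$ and $(o,v,T'',A'',B)$ such that, for all $y,z\in V$,
$$\begin{aligned}
T'+a_e+T''&\le T, & T'+a_e+A''(z)&\le A(z),\\
B'(y)+a_e+T''&\le B(y), & B'(y)+a_e+A''(z)&\le D(y,z).
\end{aligned}$$
We also require that $m$ is reachable from $u$, and $v$ from $o$. If $q'$ and $q''$ fit the two states of a split, then $q'eq''$ fits the original state. Indeed, the last inequality gives weakness for the pairs separated by $e$, and the other three give the remaining conditions.

Process the states in increasing order of the gap between $u$ and $v$ in a topological order. For each state, store a most profitable path among the following candidates, if there are any:

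1. the paths of width zero that fit the state;
2. the paths $q'eq''$, where $q'$ and $q''$ are stored for the two states of a split with edge $e$.

A path of width zero fits if and only if it is a shortest $u$-$v$ path under $h$, $D(u,v)\le T$, and each of its vertices $z$ has $D(u,z)\le A(z)$ and $D(z,v)\le B(z)$. So the best candidate of the first kind is found by a longest-path computation in a subgraph of $G$.

Output the best path stored for a state $(s,t,T,+\infty,+\infty)$. Every stored path fits its state, so the output is $(1+\epsilon)$-weak. The running time is $\mathcal T(\epsilon)$.

*The profit.* Fix a weak $s$-$t$ path $p$. Cut it recursively by Proposition 3 until all pieces have width zero. This gives a binary tree whose nodes are weak subpaths of $p$. We assign a state to each node $q$.

At a leaf let $T(q)=a(q)$, which belongs to $\mathcal N$. At a node $q=q'eq''$, obtain $T(q)$ by rounding $T(q')+a_e+T(q'')$ up to $\mathcal N$. There are at most $n$ roundings at or below $q$, each adding at most $\epsilon d(q)/(4n)$. So by induction each number to be rounded lies in $[a(q),h(q)]$, and
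$$a(q)\le T(q)\le a(q)+\tfrac\epsilon4d(q)=b(q)-\tfrac\epsilon4d(q). \tag{6}$$
Also choose $H(q)\in\mathcal N$ with $h(q)\le H(q)\le h(q)+d(q)$.

At the root let $A_p=B_p=+\infty$. If a node $q$ from $u$ to $v$ is cut as $q'eq''$ with potential $\phi$, put
$$A_{q'}=A_q,\qquad A_{q''}=\min\big(A_q-T(q')-a_e,\ \ \phi,\ \ H(q'')-D(\cdot,v)\big),$$
$$B_{q''}=B_q,\qquad B_{q'}=\min\big(B_q-a_e-T(q''),\ \ -\phi-a_e,\ \ H(q')-D(u,\cdot)\big).$$
The four inequalities of a split hold, the last because $\phi$ is a potential. It remains to show that $A_q\in\mathcal A$, that $B_q\in\mathcal B$, and that $q$ fits $(u,v,T(q),A_q,B_q)$. Induction from the leaves then shows that the path stored for this state is at least as profitable as $q$.

Let $q_1,\dots,q_\ell$ be the nodes, from the top down, at which the descent from the root to $q$ passes to the second child. If $\ell=0$, then $A_q=+\infty$ and there is nothing to prove about it. Otherwise write $q_i=q_i'e_iq_i''$. Let $\phi_i$ be the potential of this cut, $o_i$ the head of $e_i$, and $v_i$ the last vertex of $q_i$. Then $u=o_\ell$, and $A_q=\min_i\psi_i$, where
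$$\psi_i=\min\big(\phi_i,\ H(q_i'')-D(\cdot,v_i)\big)-\sum_{j>i}\big(T(q_j')+a_{e_j}\big).$$
For $z$ on $q$, both entries of the minimum are at least $b(p[o_i,z])$, the first by (1). The path $p[o_i,u]$ is $q'_{i+1}e_{i+1}\cdots q'_\ell e_\ell$. So by (6) the sum is at most $b(p[o_i,u])-\frac\epsilon4d(p[o_i,u])$. Therefore
$$\psi_i(z)\ge b(q[u,z])+\tfrac\epsilon4\,d(p[o_i,u])\qquad\text{for } z \text{ on } q. \tag{7}$$
In particular $A_q(z)\ge a(q[u,z])$.

To show $A_q\in\mathcal A$ we may assume $q=q_\ell''$, since first children inherit $A$. Let $i\le\ell-K$. The path $p[o_i,u]$ contains $q'_{i+1}e_{i+1}$, whose width is at least
$$\tfrac18d(q_{i+1})\ge\tfrac18(8/7)^{\ell-i}d(q)\ge12\,d(q)/\epsilon.$$
By (7), $\psi_i(v)\ge b(q)+3d(q)\ge H(q)$. Since $\psi_i$ is a potential, every $z\in V$ satisfies
$$\psi_i(z)\ge\psi_i(v)-D(z,v)\ge H(q)-D(z,v)\ge\psi_\ell(z).$$
Thus only the last $K$ functions $\psi_i$ affect the minimum, and $A_q\in\mathcal A$.

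The argument for $B_q$ is the mirror image, using the passages to first children. It needs two facts. For a cut $q'eq''$ with $e=(m,o)$, (1) gives $-\phi(y)-a_e\ge b(q'[y,m])$ for $y$ on $q'$. Also, each function $\chi$ in the resulting minimum is the negative of a potential, so $\chi(z)\ge\chi(u)-D(u,z)$ for all $z\in V$. Hence $B_q\in\mathcal B$, and $B_q(z)\ge a(q[z,v])$ on $q$. Together with (6) and the weakness of $q$, this shows that $q$ fits its state. □

For example, give profit one to the edges of a set $X$ and zero to the others. Theorem 1 then either certifies that no shortest path in $I_1$ can contain $X$, or exhibits one in $I_{1+\epsilon}$ that does. Without the widening, this question is NP-complete even for $|X|=1$ [13].

## 3 The Zero-Error Case

Throughout this section $\kappa=0$.

**Theorem 2** *For $0<\epsilon\le1$, one can find in time $\mathcal T(\epsilon)$ a set $Q$ that guarantees zero error for $I_1$ and is contained in every set that guarantees zero error for $I_{1+\epsilon}$. In particular, its cost is at most $\mathrm{OPT}_{1+\epsilon}$.*

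**Proof:** For each nontrivial edge $e$, apply Theorem 1 with parameter $\epsilon/2$, profit one on $e$, and profit zero elsewhere. Put $e$ in $Q$ if the returned path contains it. Then $Q$ contains every nontrivial edge of every weak $s$-$t$ path.

Let $x$ and $x'$ be assignments of $I_1$ that agree on $Q$. A shortest path under $x$ is weak, so it has the same length under $x'$. Hence $f(x')\le f(x)$, and equality holds by symmetry.

Each $e\in Q$ lies on a $(1+\epsilon/2)$-weak $s$-$t$ path. This path is shortest under some assignment of $I_{1+\epsilon/2}$. Lowering the length of $e$ to $l_e^{1+\epsilon}$ strictly decreases $f$. So $e$ must be queried in $I_{1+\epsilon}$. □

Both of our lower bounds use the following *selection graph*. It has vertices $s=u_0,u_1,\dots,u_r=t$, where $r\ge2$, and a nonempty set of *options* for each layer $1\le i\le r$. Put $\gamma=1/(2r)$. An option $\alpha$ of layer $i$ is a path
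$$u_{i-1}\to\alpha^-\to\alpha^+\to u_i.$$
Its two outer edges have interval $[0,1]$ and cost zero. Its middle edge either has interval $[0,0]$ and cost zero, or has interval $[0,\gamma]$ and a specified cost.

Some pairs $(\alpha,\alpha')$, with $\alpha$ in an earlier layer than $\alpha'$, are *forbidden*. For each such pair there is a *shortcut* from $\alpha^-$ to $\alpha'^+$. It is a trivial edge of length $-1/2$ and cost zero. To remove negative lengths, one may number the vertices topologically and shift the interval of each edge by the difference of the numbers of its ends. This adds the same constant to all $s$-$t$ paths, so we ignore it.

A *selection* is an $s$-$t$ path without shortcuts. It is *valid* if it does not contain both options of a forbidden pair.

**Proposition 4** *(a) A valid selection is shortest whenever its outer edges have length zero, its middle edges have any lengths in their intervals, and all other edges have their upper lengths. (b) If $\lambda\le1+1/(5r)$, an invalid selection is not shortest under any assignment of $I_\lambda$.*

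**Proof:** (a) Every part of the selection has length at most $r\gamma=1/2$. Consider a detour that joins two of its vertices and has no other vertex or any edge in common with it. The detour contains at most one shortcut, because the only edge leaving the head of a shortcut goes to some $u_i$. By validity it is not a single shortcut. So it visits an unselected option and uses an outer edge of that option. Its length is therefore at least $1-1/2$.

(b) The part of the selection bypassed by a shortcut has length at least $-(\lambda-1)(2r+1/2)>-1/2$. So the shortcut gives a strictly shorter path. □

**Theorem 3** *Assume ETH, and let $g$ be computable. No algorithm, given $\epsilon$ and a zero-error instance of bit length $N$, can in time $g(\epsilon)N^{o(1/\epsilon)}$ find a set that guarantees zero error for $I_1$ and has cost zero whenever $\mathrm{OPT}_{1+\epsilon}=0$. In particular, no finite cost factor is achievable in this time.*

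**Proof:** Under ETH, $k$-Clique on graphs of size $N$ has no algorithm with running time $g(k)N^{o(k)}$ [4]. Given a graph, build a selection graph with $r=2k+1$ layers. Layer $k+1$ has a single option, whose middle edge $e^*$ has interval $[0,\gamma]$ and cost one. Each other layer has an option for each vertex of the graph, with a trivial middle edge.

For $1\le i,j\le k$, forbid vertex $y$ in layer $i$ together with vertex $z$ in layer $k+1+j$ in two cases: when $i=j$ and $y\ne z$, and when $i\ne j$ and $yz$ is not an edge. A valid selection exists if and only if there is a $k$-clique. Let $\epsilon=1/(5r)$.

If there is a clique, Proposition 4(a) shows that $e^*$ must be queried in $I_1$. Suppose there is none. Every shortcut jumps over $e^*$, so every $s$-$t$ path through $e^*$ is an invalid selection. By Proposition 4(b), $e^*$ lies on no shortest path in $I_{1+\epsilon}$. Querying all other edges then guarantees zero error, so $\mathrm{OPT}_{1+\epsilon}=0$. The cost of the returned set therefore decides $k$-Clique. □

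## 4 The General Case

We now allow any $\kappa\ge0$. The first step restates Proposition 6 of [6] in a form suited to Theorem 1.

**Definition 3** *A $\lambda$-witness against $Q$ is an $s$-$t$ path $p$ with real numbers $\sigma_e$, $e\in p$, such that*

1. *$\sigma_e\le0$ for $e\in Q$, and $\sigma_e\le\lambda d_e$ for $e\notin Q$;*
2. *$(l^\lambda+\sigma)(p[y,z])\le D(y,z)$ whenever $y$ precedes $z$ on $p$;*
3. *$\sigma(p)>\kappa$.*

**Proposition 5** *A set $Q$ guarantees error $\kappa$ for $I_\lambda$ if and only if there is no $\lambda$-witness against $Q$.*

**Proof:** Given a witness, let $x$ equal $l^\lambda$ on $p$ and $h$ elsewhere. Let $x'$ equal $l^\lambda$ on $p\cap Q$ and $h$ elsewhere. These assignments agree on $Q$, and $f(x)\le l^\lambda(p)$. By condition 1, $x'$ is coordinatewise at least the vector that equals $l^\lambda+\sigma$ on $p$ and $h$ elsewhere. By condition 2 and Proposition 1, $p$ is shortest under that vector. So $f(x')\ge l^\lambda(p)+\sigma(p)>f(x)+\kappa$.

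Conversely, let $x$ and $x'$ be assignments of $I_\lambda$ that agree on $Q$, with $f(x')>f(x)+\kappa$. Let $p$ be shortest under $x$, and let $\pi$ denote distance from $s$ under $x'$. For $e=(y,z)$ on $p$, put $\sigma_e=\pi(z)-\pi(y)-x_e$. Then $\sigma_e\le x'_e-x_e$, which gives condition 1. Next, $(x+\sigma)(p[y,z])=\pi(z)-\pi(y)\le D(y,z)$, which gives condition 2. Finally $\sigma(p)=f(x')-f(x)$. □

**Proposition 6** *Let $0<\eta\le1$ and $\mu=1+2\eta$. Given $Q$, in time $\mathcal T(\eta)$ one can either certify that $Q$ guarantees error $\kappa$ for $I_1$, or find a $\mu$-witness against $Q$.*

**Proof:** Let $\Sigma$ consist of the numbers $i\eta d_e/(2n)$, for $e\in E$ and integers $|i|\le2n^2/\eta+1$. Form a DAG $G'$ by replacing each edge $e$ with parallel copies, as follows.

- If $e\in Q$, there is a copy for each $\sigma\in\Sigma$ with $\sigma\le0$. Its profit is $(1+\eta)\sigma$.
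- If $e\notin Q$, there is a copy for each $\sigma\in\Sigma$ with $\sigma\le d_e$. Its profit is $(1+\eta)\sigma+\eta d_e$.

In both cases the copy has interval $[l_e+\sigma,h_e]$. Distances under $h$ are unchanged, and $G'$ has size $O(n^4/\eta)$. Apply Theorem 1 to $G'$ with parameter $\eta$.

Suppose the returned path has profit greater than $\kappa$. We claim that its edge profits form a $\mu$-witness. They are at most $0$ on $Q$ and at most $\mu d_e$ off $Q$. When a copy is widened by the factor $1+\eta$, its lower end becomes
$$h_e-(1+\eta)(d_e-\sigma)=l_e^\mu+(1+\eta)\sigma+\eta d_e.$$
This is at least $l^\mu_e$ plus its profit. Since the path is $(1+\eta)$-weak in $G'$, condition 2 holds.

It remains to show that the profit exceeds $\kappa$ whenever $Q$ fails for $I_1$. Let $(p,\sigma)$ be a 1-witness, and let $U$ be the total width of $p\setminus Q$. The positive $\sigma_e$ sum to at most $U$, and $\sigma(p)>0$. Hence $U>0$, and $|\sigma_e|\le U$ for all $e\in p$.

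Round each $\sigma_e$ down to a multiple of $\eta d_{e'}/(2n)$, where $e'$ is the widest edge of $p\setminus Q$. The results lie in $\Sigma$, and the total loss is at most $\eta U/2$. The corresponding copies form a weak path in $G'$, with profit at least
$$(1+\eta)\big(\sigma(p)-\eta U/2\big)+\eta U\ge\sigma(p)>\kappa.$$
The returned path has at least this profit. □

**Theorem 4** *For $0<\epsilon,\delta\le1$ and any $\kappa\ge0$, one can find in time $\mathcal T(\delta\epsilon)$ a set that guarantees error $\kappa$ for $I_1$ and costs at most $(1+\delta)(1+1/\epsilon)\,\mathrm{OPT}_{1+\epsilon}$.*

**Proof:** Put $\lambda=1+\epsilon$, $\eta=\delta\epsilon/4$, $\mu=1+2\eta$, and $\tau=(\lambda-\mu)/\lambda$. Then $1/\tau\le(1+\delta)(1+1/\epsilon)$.

Given a $\mu$-witness $(p,\sigma)$ against any set, let $\rho_e=\sigma_e+(\lambda-\mu)d_e$. Note that $\rho_e\le\lambda d_e$ and $l^\lambda+\rho=l^\mu+\sigma$ on $p$. Consider the following inequality in variables $\zeta\in[0,1]^E$:
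$$\sum_{e\in p}\big(\rho_e-\max(\rho_e,0)\,\zeta_e\big)\le\kappa. \tag{8}$$

First, (8) holds for the indicator vector of every set $Q^*$ that guarantees error $\kappa$ for $I_\lambda$. Indeed, the summands are then $\min(\rho_e,0)$ on $Q^*$ and $\rho_e$ off $Q^*$. They satisfy conditions 1 and 2 for a $\lambda$-witness against $Q^*$. By Proposition 5 they cannot satisfy condition 3.

Second, a point $\zeta\in[0,1]^E$ violates (8) if the witness is against the set $Q(\zeta)=\{e:\zeta_e\ge\tau\}$. It suffices to check that each summand is at least $\sigma_e$.

- If $\rho_e\le0$, the summand is $\rho_e\ge\sigma_e$.
- If $\rho_e>0$ and $e\in Q(\zeta)$, it is $\rho_e(1-\zeta_e)\ge0\ge\sigma_e$.
- If $\rho_e>0$ and $e\notin Q(\zeta)$, it is at least $\rho_e-\tau\lambda d_e=\sigma_e$.

For an integer $C$, let $P_C$ be the polytope of points $\zeta\in[0,1]^E$ that satisfy $\sum_ew_e\zeta_e\le C$ and all inequalities (8) arising from outputs of Proposition 6. These inequalities have polynomial bit length. By the first observation, $P_C$ is nonempty if $C\ge\mathrm{OPT}_\lambda$.

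Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or declares it empty, using polynomially many calls [7, Chapter 6]. We answer a call at $\zeta$ as follows. If $\zeta$ violates the bounds or the budget, we return the violated constraint. Otherwise we apply Proposition 6 to $Q(\zeta)$. If it yields a witness, we return (8), which $\zeta$ violates. If it does not, we stop with success, since $Q(\zeta)$ guarantees error $\kappa$ for $I_1$ and costs at most $C/\tau$. If the method outputs a point of $P_C$, we apply the same procedure to that point, and it must succeed.

Thus the run succeeds whenever $C\ge\mathrm{OPT}_\lambda$. Binary search over $0\le C\le\sum_ew_e$ finds a successful $C$ such that either $C=0$ or the run for $C-1$ fails. This $C$ is at most $\mathrm{OPT}_\lambda$. □

Once the queries are answered, give all unqueried edges their upper lengths. A shortest path under these lengths has true length within $\kappa$ of the optimum. So, as in [6], a path is obtained together with the estimate.

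**Corollary 1** *For every fixed $0<\delta\le1$ there is a polynomial-time algorithm with the following property. For every unit-cost instance, it is an $O(n^\delta)$-approximation algorithm on $I_\lambda$ for all rational $\lambda\in[1,2]$ outside finitely many intervals of total length at most $\delta$.*

**Proof:** Choose a rational $\epsilon$ with $0<\epsilon\le\delta^2/4$, and apply Theorem 4 to $I_\lambda$. The cost is $O(\mathrm{OPT}_{(1+\epsilon)\lambda})$. Call $\lambda$ *bad* if $\mathrm{OPT}_{(1+\epsilon)\lambda}>n^\delta\,\mathrm{OPT}_\lambda$.

The function $\mathrm{OPT}_\lambda$ is nondecreasing, with values in $\{0,\dots,n\}$. So the bad values form finitely many intervals, and a geometric progression of ratio $1+\epsilon$ contains at most $1+1/\delta$ of them. The bad set therefore has measure at most $(1+1/\delta)\ln(1+\epsilon)$ with respect to $d\lambda/\lambda$. Its length within $[1,2]$ is at most $2\epsilon(1+1/\delta)\le\delta$. □

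Finally, when $\kappa>0$ is allowed, a cost factor of order $1/\epsilon$ is necessary.

**Theorem 5** *Fix a rational $0<\epsilon\le1/25$. Unless P = NP, no polynomial-time algorithm finds, for every instance, a set that guarantees error $\kappa$ for $I_1$ and costs at most $\big(\frac1{10\epsilon}-2\big)\mathrm{OPT}_{1+\epsilon}$.*

**Proof:** Let $k=\lfloor1/(5\epsilon)\rfloor-1\ge4$. Guruswami, Sachdeva and Saket [8] showed that minimum-weight vertex cover in $k$-partite $k$-uniform hypergraphs, with the partition given, is NP-hard to approximate within any constant below $k/2-1+1/(2k)$. Note that $k/2-1\ge1/(10\epsilon)-2$.

Given such a hypergraph, build a selection graph with $r=k+1$ layers. Layer 1 has an option for each hyperedge, with a trivial middle edge. Layer $i+1$ has an option for each vertex of the $i$th part. Its middle edge has interval $[0,\gamma]$ and cost equal to the weight of the vertex, scaled to an integer. Forbid each hyperedge together with each vertex outside it. The valid selections then correspond to the hyperedges. Put $\kappa=(1+\epsilon)(k-1)\gamma$, which is less than $k\gamma$.

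Suppose $Q$ guarantees error $\kappa$ for $I_1$. If $Q$ contained none of the $k$ nontrivial middle edges of a valid selection, then by Proposition 4(a) the distance could still vary by $k\gamma$. So $Q$ yields a vertex cover of no greater cost.

Conversely, given a vertex cover, query its middle edges and all edges of cost zero. Let $x$ and $x'$ be assignments of $I_{1+\epsilon}$ that agree on these edges. Since $\epsilon\le1/(5r)$, Proposition 4(b) shows that a shortest path under $x$ is a valid selection or uses a shortcut. In the first case one of its $k$ nontrivial middle edges is queried. In the second case it uses no middle edge of the layer where the shortcut ends.

Either way the path has at most $k-1$ unqueried nontrivial edges, each of width $(1+\epsilon)\gamma$. So $f(x')\le f(x)+\kappa$. Hence $\mathrm{OPT}_{1+\epsilon}$ is at most the minimum weight of a vertex cover, and the assumed algorithm would approximate that weight within $k/2-1$. □
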